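\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\title{\LARGE\bf The Limits of Zeroth-Order Variance Reduction:
A Trade-off Between Projections and Function Values in
Constrained Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the $O(d\sqrt\kappa\ln(1/\epsilon))$ query bound of the
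\emph{ZO-L-Katyusha} algorithm can be improved when a smooth strongly convex
function on $\R^d$, with condition number $\kappa$, is minimized over a convex
set of dimension $m$ that is accessed only through projections. Suppose that
$Cd/m\le\kappa\le cm^2$ and that the relative accuracy is $\epsilon\le c$, where
$c$ and $C$ are absolute constants. We prove that every randomized method making
at most $cm$ projections needs
$\Omega(\sqrt{md\kappa}\,\ln(1/\epsilon)/\ln(d/\epsilon))$ exact function
values, even for a quadratic on a subspace. A known variance-reduced method uses
$O(\sqrt{md\kappa}\ln(1/\epsilon))$ values and $O(\sqrt\kappa\ln(1/\epsilon))$
projections. Whenever this projection budget is below $cm$, the complexity is
thus determined up to a factor $\ln(d/\epsilon)$. It then stays at this level
until the number of projections is of order $m$, and with $3m$ projections
$O(m\sqrt\kappa\ln(1/\epsilon))$ values suffice. If function values are replaced
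by arbitrary yes/no questions about the objective, the lower bound holds without
the denominator $\ln(d/\epsilon)$.
\end{abstract}

\section{Introduction}

A zeroth-order method learns about its objective through function values alone.
Without constraints, two-point gradient estimators combined with acceleration
minimize a smooth strongly convex function on $\R^d$ in
$O(d\sqrt\kappa\ln(1/\epsilon))$ queries~\cite{NS}. With constraints, the
gradient need not vanish at the solution, and the variance of these estimators
persists. Zhang and Tang~\cite{ZT} removed this obstacle with a reference
gradient, following Katyusha and its loopless version~\cite{AZ,KHR}. Their
algorithm, \emph{ZO-L-Katyusha}, attains the same query bound for composite
problems. Its full-batch variant makes $O(\sqrt\kappa\ln(1/\epsilon))$ proximal
calls. Related methods for partial-derivative oracles were developed
in~\cite{SEGA,HKR}.

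Strong lower bounds for exact function values are recent. Kerger~\cite{Kerger}
and Zhang et al.~\cite{ZZQL} treated nonsmooth objectives. Dorn et
al.~\cite{Dorn} proved that randomized methods need
$\Omega(d\min\{d,\sqrt\kappa\})$ values on strongly convex quadratics at
sufficiently high accuracy, and they gave extensions to known regularizers.
These results charge only for values of the objective. Garber~\cite{Garber} charges instead
for calls to a weak proximal oracle, with free access to the objective. In
communication models, the bit lower bounds of~\cite{TL,AK} allow arbitrary
messages but do not grow with $\kappa$.

In the model of~\cite{ZT}, the constraint enters through a projection oracle,
and the feasible set may have dimension $m$ far below $d$. One then hopes to
replace the factor $d$ by $m$. This is easy once the span of the set has been
found, but finding it takes about $m$ projections, which can be far more than
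the optimization itself requires. We determine what is possible with fewer. In
the regime described below, the factor $d$ can be lowered to the geometric mean
$\sqrt{md}$ and, up to a logarithm, no further.

\subsection{Our Contributions}

Let $Cd/m\le\kappa\le cm^2$ and $\epsilon\le c$, for absolute constants $c,C>0$.
\begin{itemize}
\item We prove that a randomized algorithm with at most $cm$ projections needs
$\Omega(\sqrt{md\kappa}\,\ln(1/\epsilon)/\ln(d/\epsilon))$ exact function values.
Its queries may be adaptive, infeasible and of unlimited precision. On this class
the bound of~\cite{Dorn} has order $m\sqrt\kappa$. We gain a factor
$\sqrt{d/m}$, up to the logarithm, which no argument treating the feasible set
as known can do.

\item When $C\sqrt\kappa\ln(1/\epsilon)\le cm$, this determines the complexity up
to a factor $\ln(d/\epsilon)$ for all projection budgets from
$C\sqrt\kappa\ln(1/\epsilon)$ to $cm$. Variance reduction is nearly optimal
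throughout that range. The threshold has the right order, because $3m$
projections reduce the dimension factor to $m$.

\item With at most $cm$ projections, an algorithm that may ask \emph{any} yes/no
question about the objective still needs
$\Omega(\sqrt{md\kappa}\ln(1/\epsilon))$ questions.
\end{itemize}

The proof follows the logarithm of a single residual vector, and shows that each
unit of progress costs $\Omega(\sqrt{md\kappa})$ nats of information about the
objective. Three of its ingredients come from earlier work. Splitting a
chain-like quadratic between two oracles appears in~\cite{AS,WS}. The rotational
invariance of an adaptively queried random matrix is used in~\cite{SAR,BHSW}.
The operator $\Theta$ in the Appendix is a form of the characteristic function
of a contraction~\cite{SNF}. To our knowledge, the hard instance and the
residual analysis are new.

\subsection{Notations}

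We identify $\C^n$ with $\R^{2n}$ and write $\langle u,v\rangle=u^*v$. The symbol
$\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius
norm. The orthogonal projector onto a subspace $S$ is $\Pi_S$. An isometry is a
matrix with orthonormal columns. Relative entropy, $\KL$, is measured in nats.

\section{Problem Formulation}

We consider the problem
\begin{equation}\label{eq:problem}
f^\star=\min_{u\in\X}f(u).
\end{equation}
It is the composite problem of~\cite{ZT} with the indicator of $\X$ as the
regularizer, so our lower bounds apply to that model as well.

\begin{assumption}\label{ass}
The function $f:\R^d\to\R$ is $L$-smooth and $\mu$-strongly convex, and
$\kappa=L/\mu$. The set $\X$ is closed and convex, contains $0$, and spans a
subspace of dimension at most $m\le d$. Moreover $f(0)-f^\star\le\Delta$.
\end{assumption}

An algorithm knows $d,m,L,\mu,\Delta,\epsilon$ and has a random seed. In any
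adaptive order, it makes at most $Q$ queries about $f$ and at most $P$ Euclidean
projections onto $\X$. It has no other access to $f$ or $\X$. Its decisions are
Borel functions of the seed and the history, and both budgets hold on every
history. It \emph{solves}~\eqref{eq:problem} if, on each instance satisfying
Assumption~\ref{ass}, with probability at least $2/3$ its output satisfies
\[
\hat u\in\X,\qquad f(\hat u)-f^\star\le\epsilon\Delta .
\]
By rescaling the variable and the objective, we may choose $\mu$ and $\Delta$
freely while keeping $\kappa$ and $\epsilon$ fixed.

\subsection{Gaps in the Known Bounds}

Hanzely, Kovalev and Richt\'arik~\cite{HKR} observed that only the part of an
estimator's error lying in $\spn\X$ affects the iterates. For random directions
this reduces the variance by a factor $m/d$. A reference gradient still costs
$d$ values, however. Balancing the two effects gives part~(a) below, which is a
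direct consequence of their theorem.

\begin{proposition}\label{prop:upper}
Let $m\ge3$, $d/m\le\kappa\le m^2$ and $\epsilon\le1/2$. Problem~\eqref{eq:problem}
can be solved with either of the following budgets.
\begin{enumerate}
\item[(a)] $O(\sqrt\kappa\ln(1/\epsilon))$ projections and
$O(\sqrt{md\kappa}\ln(1/\epsilon))$ exact values.
\item[(b)] $2m+2+O(\sqrt\kappa\ln(1/\epsilon))$ projections and
$O(m\sqrt\kappa\ln(1/\epsilon))$ exact values.
\end{enumerate}
\end{proposition}

In the other direction, applying \cite[Corollary~2.4]{Dorn} inside a fixed
subspace gives $Q=\Omega(m\sqrt\kappa)$ for $\kappa\le m^2$ and
$\epsilon\le\min\{1/16,2/\kappa\}$, whatever the value of $P$. This nearly
matches~(b). It leaves open whether one method can have both the projection
count of~(a) and the query count of~(b). We show that in general none can.

\section{Our Construction}\label{sec:construction}

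Set
\begin{equation}\label{eq:parameters}
k=\Big\lfloor\frac{m}{2000}\Big\rfloor,\quad
n=\Big\lfloor\frac d4\Big\rfloor,\quad
\alpha=\sqrt{\frac kn},\quad
r=\Big\lfloor\alpha\sqrt{\frac{\kappa}{48}}\Big\rfloor,\quad
q=\sqrt{1-\frac1r},\quad
p=\Big\lfloor\frac k{300}\Big\rfloor .
\end{equation}
Then $\alpha^2\le1/500$. If $Cd/m\le\kappa\le cm^2$ with $C$ large and $c$ small,
we also have
\begin{equation}\label{eq:range}
2\le r\le k/300,\qquad rn=\Omega(\sqrt{md\kappa}).
\end{equation}

Draw a Haar-distributed isometry $[A\ K]\in\C^{n\times2k}$, whose two blocks have
$k$ columns each, and put
\[
J=\alpha A+\sqrt{1-\alpha^2}\,K .
\]
Thus $J$ is an isometry and $A^*J=\alpha I$. Let $\iota_0,\dots,\iota_{k-1}$ be
the standard basis of $\C^k$. Independently, draw $W$ uniformly among the unitary
matrices with $W\iota_i=\iota_{i+1}$ for $0\le i<r$. Let $b$ be the unit vector
in the direction of $\sum_{i=0}^rq^{r-i}\iota_i$.

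Write $u\in\R^d$ as $u=(x,y,z)\in\C^n\times\C^k\times\R^{d-2n-2k}$. The feasible
set and the objective are
\begin{align*}
V&=\{(Jw,Ww,0):w\in\C^k\},\\
f_A(u)&=q\big\|\alpha^{-1}A^*x-y\big\|^2+\frac{(1-q)^2}{2}\|u\|^2
-2\re\big\langle b,\ \alpha^{-1}A^*x-qy\big\rangle+1 .
\end{align*}
The subspace $V$ has real dimension $2k\le m$. Since $1-q\ge1/(2r)$, the Hessian
of $f_A$ has its eigenvalues between $\mu_0=1/(4r^2)$ and $L_0=3/\alpha^2$, and
$L_0/\mu_0\le\kappa/4$. We take $\mu=\mu_0/2$, $L=\kappa\mu\ge2L_0$ and
$\Delta=2$. Expanding the squares gives
\begin{equation}\label{eq:restriction}
f_A(Jw,Ww,0)=\|(I-qW)w-b\|^2 .
\end{equation}
Hence $f_A(0)=1$ and $\min_Vf_A=0$.

The solution is $w=\sum_{j\ge0}q^jW^jb$, so informally an algorithm must apply
$W$ about $r\ln(1/\epsilon)$ times. The projection onto $V$ is
\begin{equation}\label{eq:projection}
\Pi_V(x,y,z)=\tfrac12\big(JJ^*x+JW^*y,\ WJ^*x+y,\ 0\big).
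\end{equation}
To apply $W$ to a vector $w$, one needs a point $x$ with $J^*x$ parallel to $w$.
The objective contains such a point, $Aw$, but it has $n$ coordinates. A rough
approximation does not help much: $J^*Aw=\alpha w$, while $J^*$ also maps an
unrelated unit vector to a vector of length about $\alpha$. Each application of
$W$ should therefore cost about $n$ queries.

\section{Complexity Analysis}

We first state a bound that covers every way of querying the objective, and then
specialize it. Let the answers about the objective be $\zeta_1,\dots,\zeta_Q$.
Each is a measurable function of $A$, the history, and an auxiliary random
variable $\omega$ that is independent of $(A,K,W)$ and the seed. We say that the
algorithm has \emph{information cost at most $B$} if, for some fixed probability
measure $\nu$,
\begin{equation}\label{eq:cost}
\sum_{i=1}^Q\E\,\KL\Big(\operatorname{Law}\big(\zeta_i\mid
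A,K,W,\text{seed},\zeta_1,\dots,\zeta_{i-1}\big)\,\Big\|\,\nu\Big)\le B .
\end{equation}
The answers of the projection oracle are exact and are not charged to $B$.

\begin{theorem}\label{thm:main}
Draw the instance as in Section~\ref{sec:construction}, with $2\le r\le k/300$,
and let $0<\delta\le e^{-15}$. Suppose that an algorithm has information cost at
most $B$ and makes at most $p-1$ projections. If its output satisfies
$\hat u\in V$ and $f_A(\hat u)\le\delta$ with probability at least $1/2$, then
\[
B\ge2\cdot10^{-6}\,rn\ln(1/\delta).
\]
\end{theorem}

There are absolute constants $c,C>0$ for which the next three statements hold
whenever
\begin{equation}\label{eq:regime}
m\le d,\qquad Cd/m\le\kappa\le cm^2,\qquad0<\epsilon\le c .
\end{equation}
In the lower bounds, $f$ can be taken quadratic and $\X$ a subspace.

\begin{corollary}[Exact values]\label{cor:values}
Under~\eqref{eq:regime}, every algorithm that solves~\eqref{eq:problem} with at
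most $cm$ projections and $Q$ exact function values has
\[
Q\ge c\,\sqrt{md\kappa}\ \frac{\ln(1/\epsilon)}{\ln(d/\epsilon)} .
\]
\end{corollary}

\begin{corollary}[Arbitrary questions]\label{cor:bits}
Under~\eqref{eq:regime}, every algorithm that solves~\eqref{eq:problem} with at
most $cm$ projections and $Q$ measurable yes/no questions about $f$ has
\[
Q\ge c\,\sqrt{md\kappa}\,\ln(1/\epsilon).
\]
\end{corollary}

\begin{corollary}[Trade-off]\label{cor:tradeoff}
Assume~\eqref{eq:regime} and $C\sqrt\kappa\ln(1/\epsilon)\le cm$. Let $Q(P)$ be
the least number of exact values with which~\eqref{eq:problem} can be solved
using $P$ projections. Then
\begin{align*}
c\sqrt{md\kappa}\,\frac{\ln(1/\epsilon)}{\ln(d/\epsilon)}\le Q(P)
&\le C\sqrt{md\kappa}\,\ln(1/\epsilon)
&&\text{if }C\sqrt\kappa\ln(1/\epsilon)\le P\le cm,\\
Q(P)&\le Cm\sqrt\kappa\,\ln(1/\epsilon)&&\text{if }P\ge3m .
\end{align*}
\end{corollary}

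We add three comments on these results.
\begin{enumerate}
\item Take $d=m^2$, $\kappa=m^{3/2}$ and $\epsilon=1/d$, and ignore logarithms.
The bound of~\cite{ZT} is $m^{11/4}$. The true complexity is $m^{9/4}$ for every
projection budget from $m^{3/4}$ to $cm$, and it is $m^{7/4}$ from $3m$ on.

\item Corollary~\ref{cor:bits} covers comparisons of function values. After
division by the word length, it also covers rounded values, rounded line
searches, and rounded coordinates of Newton steps or proximal points of $f$.
Without the constraint, $O(d\ln(\kappa/\epsilon))$ questions suffice, since one
can ask for the index of the minimizer in a net.

\item The bounds have two limitations. They require $P\le cm$, which
Proposition~\ref{prop:upper}(b) shows to be necessary up to the constant; in
particular they do not cover the single-direction variant in~\cite{ZT}, which
makes more projections. Also, Corollary~\ref{cor:values} gives
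$\Omega(\sqrt{md\kappa})$ for $\epsilon\le1/d$, but it does not show that exact
values need the further factor $\ln(1/\epsilon)$.
\end{enumerate}

\subsection{Proof Outline}

This section proves Theorem~\ref{thm:main} from four lemmas. The lemmas, the
corollaries and Proposition~\ref{prop:upper} are proved in the Appendix.

We first replace the projection by a stronger oracle. It maintains subspaces
$E_t\subset\C^k$ and $S_t\subset\C^n$ with
\begin{equation}\label{eq:invariant}
JE_t\subset S_t,\qquad J^*S_t=E_t .
\end{equation}
Write
\[
D_t=E_t^\perp,\qquad F_t=WE_t,\qquad M_t=S_t+\operatorname{range}A .
\]
Initially $E_0=\spn(\iota_0,\dots,\iota_{r-1})$ and $S_0=JE_0$, and the algorithm
is given $J\iota_0,\dots,J\iota_{r-1}$. There are two kinds of steps.
\begin{itemize}
\item In a \emph{forward step}, the algorithm chooses a unit vector
$x_t\perp S_{t-1}$ and receives $(Jv,Wv)$, where $v=J^*x_t\in D_{t-1}$. We add
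$x_t$ to $S_{t-1}$. If $v\ne0$, we put $e_t=v/\|v\|$, add $e_t$ to $E_{t-1}$, and
add $Je_t$ to $S_{t-1}$.
\item In a \emph{backward step}, the algorithm chooses a unit vector
$g_t\perp F_{t-1}$ and receives $Je_t$, where $e_t=W^*g_t\in D_{t-1}$. We add
$e_t$ to $E_{t-1}$ and $Je_t$ to $S_{t-1}$.
\end{itemize}
Both steps preserve~\eqref{eq:invariant}. By linearity, the algorithm knows
$(JJ^*x,WJ^*x)$ for all $x\in S_t$, and $JW^*y$ for all $y\in F_t$. So
by~\eqref{eq:projection}, one step of each kind answers a projection query: use
the normalized new components of $x$ and $y$, or any admissible vector if a
component is zero.

We pad the run to exactly $p$ projections, the last of them at the output. There
are then $T=2p$ steps, and an output $(J\hat w,W\hat w,0)\in V$ has
$\hat w\in E_T$. Throughout the run,
\begin{equation}\label{eq:dimensions}
\dim E_t\le r+2p\le k/100,\qquad\dim M_t\le2k\le n/2 .
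\end{equation}
Let $\F_t$ be generated by $A$, $\omega$, the seed, $J\iota_0,\dots,J\iota_{r-1}$,
and the vectors $J^*x_s,e_s,Je_s,We_s$ of the steps $s\le t$. The vector chosen
in step $t$ is $\F_{t-1}$-measurable.

Progress is measured by the quantities
\[
G_t=(I-qW\Pi_{E_t})^{-1},\qquad
\theta_t=\Pi_{D_t}G_tb,\qquad
\Psi_t=\ln\frac{r}{\|\theta_t\|^2}.
\]
The vector $\theta_t$ collects the terms of the series $\sum_jq^jW^jb$ at the
moment when they first leave the explored subspace.

\begin{lemma}\label{lem:residual}
We have $\Psi_0\le1$ and $\Psi_t\ge0$. For every $w\in E_t$,
\[
\|(I-qW)w-b\|^2\ge e^{-\Psi_t}.
\]
\end{lemma}

Write $\hat\theta_t=\theta_t/\|\theta_t\|$ and
$a_t=\langle e_t,\hat\theta_{t-1}\rangle$, with $a_t=0$ if step $t$ adds no
vector $e_t$. Let
\[
N_t=\dim E_t+2\re\tr(G_t-I).
\]
The next lemma says that progress requires a forward step aligned with the
residual.

\begin{lemma}\label{lem:step}
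The process $N_t$ is a nonnegative submartingale with $\E N_T\le k/100$. If
$\theta_{t-1}\ne0$ and $N_{t-1}\le k$, then
\[
\E[\Psi_t-\Psi_{t-1}\mid\F_{t-1}]\le
\begin{cases}
(6/r)\,\E[|a_t|^2\mid\F_{t-1}]&\text{in a forward step},\\
2/k&\text{in a backward step}.
\end{cases}
\]
\end{lemma}

For a forward step with $\theta_{t-1}\ne0$, let
$h_t=\Pi_{M_{t-1}}J\hat\theta_{t-1}$. This vector is nonzero, because
$A^*h_t=\alpha\hat\theta_{t-1}$. Define the \emph{score} of the step by
\[
\chi_t=\begin{cases}
1,&\text{if }\|\Pi_{M_{t-1}}x_t\|^2>1/2,\\
|\langle x_t,h_t\rangle|^2/\|h_t\|^2,&\text{otherwise}.
\end{cases}
\]
For all other steps let $\chi_t=0$. Put $Z=\sum_{t\le T}\chi_t$. The last two
lemmas show that alignment requires a large score, and that each unit of score
costs $\Omega(n)$ nats.

\begin{lemma}\label{lem:overlap}
With probability at least $1-e^{-k}$, the $\F_t$-measurable inequality
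\begin{equation}\label{eq:angle}
\|\Pi_{M_t}J\Pi_{D_t}\|\le10\alpha
\end{equation}
holds for all $t\le T$. If it holds at time $t-1$, if $\theta_{t-1}\ne0$, and if
step $t$ is forward, then
\[
\E[|a_t|^2\mid\F_{t-1}]\le1600\chi_t+40/k .
\]
\end{lemma}

\begin{lemma}\label{lem:price}
We have $\E Z\le10(B+p\ln3)/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau$ be the first time at which $N_t>k$ or~\eqref{eq:angle} fails, and let
$\tau=T$ if there is no such time. By Lemma~\ref{lem:step}, $\Psi_t$ is almost
surely finite for $t\le\tau$. Summing the bounds of Lemmas~\ref{lem:step}
and~\ref{lem:overlap} up to time $\tau$ gives
\[
\E\Psi_\tau\le1+\frac6r\Big(1600\,\E Z+\frac{40p}{k}\Big)+\frac{2p}k
\le2+\frac{9600}{r}\,\E Z .
\]
Now apply Lemma~\ref{lem:price}, together with $p\le n/150000$ and $r\ge2$:
\[
\E\Psi_\tau\le3+\frac{10^5B}{rn}.
\]

By Doob's maximal inequality, $\PP(\max_tN_t>k)\le1/100$. So with probability at
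least $1/2-1/100-e^{-k}\ge2/5$, the algorithm succeeds and $\tau=T$. On this
event, \eqref{eq:restriction} and Lemma~\ref{lem:residual} give
$\Psi_\tau\ge\ln(1/\delta)$. Since $\Psi_\tau\ge0$ always,
\[
\frac25\ln\frac1\delta\le3+\frac{10^5B}{rn}.
\]
For $\delta\le e^{-15}$ we have $3\le\frac15\ln(1/\delta)$, and the theorem
follows.
\end{proof}

\section{Conclusion}

For $Cd/m\le\kappa\le cm^2$, small $\epsilon$, and a projection budget between
$C\sqrt\kappa\ln(1/\epsilon)$ and $cm$, the factor $d$ in the guarantee of
\emph{ZO-L-Katyusha} can be improved to $\sqrt{md}$ and, up to a factor
$\ln(d/\epsilon)$, no further. Three questions remain: i) whether this logarithm
can be removed for exact values; ii) how the complexity falls as the number of
projections grows from $cm$ to $3m$; iii) what the trade-off is without strong
convexity.

\appendix
\section{Technical Proofs}

We use two standard tools.

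\paragraph{Random projections.}
Let $Y$ be the squared length of the projection of a unit vector onto a uniformly
random $j$-dimensional subspace of $\C^N$. Then
$Y\sim\operatorname{Beta}(j,N-j)$, and
\begin{equation}\label{eq:beta}
\E Y=\frac jN,\quad
\operatorname{Var}Y\le\frac j{N^2},\quad
\E\frac{Y}{1-Y}=\frac{j}{N-j-1},\quad
\E e^{NY/2}\le2^j .
\end{equation}
The third formula needs $j<N-1$. The last follows by summing the moment bounds
$\E Y^i\le j(j+1)\cdots(j+i-1)/N^i$.

\paragraph{Conditional laws.}
Let $\mathcal U_M$ be the group of unitary maps that fix a subspace $M$
pointwise. Given a $\sigma$-field, we call a random isometry $\Phi$
\emph{uniform outside $M$} if $M$ and $\Pi_M\Phi$ are measurable and the
conditional law of $\Phi$ is invariant under left multiplication by
$\mathcal U_M$. Two isometries with the same $\Pi_M\Phi$ differ by an element of
$\mathcal U_M$, so this law is the uniform law on a single orbit.

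The property survives two operations, for measurable vectors $x$ and $e$.
\begin{itemize}
\item After revealing $\Phi^*x$, the isometry is uniform outside $M+\C x$,
because the revealed vector is invariant under $\mathcal U_{M+\C x}$.
\item After revealing $\Phi e$, it is uniform outside $M+\C\Phi e$. Indeed, the
revealed vector is equivariant, so the new conditional law is invariant under
its stabilizer.
\end{itemize}
Given $A$, $\omega$ and the seed, the matrices $J$ and $W$ are independent, $J$
is uniform outside $\operatorname{range}A$, and $W$ is uniform outside $F_0$.
Everything else in $\F_t$ is revealed by the two operations, applied to one
matrix at a time. By induction, \emph{given $\F_t$, the matrices $J$ and $W$ are
independent, $J$ is uniform outside $M_t$, and $W$ is uniform outside $F_t$.}

In particular, in a forward step, $We_t$ is uniform on the unit sphere of
$F_{t-1}^\perp$ given $\F_{t-1}$ and $e_t$. In a backward step, $e_t$ is uniform
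on the unit sphere of $D_{t-1}$ given $\F_{t-1}$.

\subsection{Proof of Lemma~\ref{lem:residual}}

We omit the index $t$. For $u\in\C^k$ let $v=Gu$, so that
\begin{equation}\label{eq:resolvent}
v-u=qW\Pi_Ev .
\end{equation}
Taking norms and using $1-q^2=1/r$, we obtain
\[
q^2\|\Pi_Dv\|^2=2\re\langle u,v\rangle-\frac{\|v\|^2}r-\|u\|^2
\le(r-1)\|u\|^2=q^2r\|u\|^2 .
\]
Thus $\|\Pi_DG\|^2\le r$, which gives $\Psi\ge0$. For $w\in E$ we have
$G(I-qW)w=w$, and hence $\Pi_DG\big(b-(I-qW)w\big)=\theta$. Therefore
$\|\theta\|^2\le r\|(I-qW)w-b\|^2$.

Finally, $\Pi_{D_0}G_0\iota_i=q^{r-i}\iota_r$ for $0\le i\le r$. By the choice of
$b$,
\[
\|\theta_0\|^2=\sum_{j=0}^rq^{2j}=r(1-q^{2r+2})\ge r(1-1/e),
\]
so $\Psi_0\le1$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

Unmarked symbols refer to time $t-1$, and primes refer to time $t$. Let $\Theta$
be the restriction of $\Pi_DG$ to $F^\perp$. If $u\perp F$,
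then~\eqref{eq:resolvent} gives $\|Gu\|^2=\|u\|^2+q^2\|\Pi_EGu\|^2$. Hence
\begin{equation}\label{eq:defect}
\|\Theta u\|^2=\|u\|^2-\frac1r\|\Pi_EGu\|^2 ,
\end{equation}
and $\Theta$ is a contraction. Next,
\[
G+G^*-I=G(I-q^2\Pi_F)G^*\succeq G\Pi_{F^\perp}G^* .
\]
Compress this inequality to $E$ and take traces. Since $G-I=(G-I)\Pi_E$, we get
\[
N\ge\|\Pi_EG\Pi_{F^\perp}\|_F^2\ge0 .
\]
By~\eqref{eq:defect}, the operator $I-\Theta^*\Theta$ has rank at most $\dim E$
and trace at most $N/r$.

If the step adds no vector to $E$, then $N$ and $\Psi$ do not change. Otherwise
write $e=e_t$, $g=We$ and $\xi=q\langle e,\Theta g\rangle$, so that
$|\xi|\le q<1$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:update}
G'=G+\frac{q\,Gg\,e^*G}{1-\xi}.
\end{equation}
The conditional law of the pair $(e,g)$ is unchanged if we multiply $g$ (in a
forward step) or $e^*$ (in a backward step) by a complex number $\lambda$ with
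$|\lambda|=1$. The resulting $G'$ extends holomorphically to $|\lambda|\le1$ and
equals $G$ at $\lambda=0$. Therefore $\E[G'\mid\F_{t-1}]=G$. It follows that
$N_t$ is a submartingale whose increments have mean at most one. The matrix
$W\Pi_{E_0}$ is nilpotent, so $N_0=r$ and $\E N_T\le r+2p\le k/100$.

Now let $a=a_t$ and $\theta_\perp=\Pi_{D'}\hat\theta$, so that
$\|\theta_\perp\|^2=1-|a|^2$. From~\eqref{eq:update},
\[
(1-\xi)\frac{\theta'}{\|\theta\|}
=\theta_\perp+\big[qa\,\Pi_{D'}\Theta g-\xi\theta_\perp\big].
\]
The phase $\lambda$ multiplies $\xi$ and the bracket, and it leaves
$\theta_\perp$ unchanged. Let $H$ be the orthogonal complement of
$\spn(e,\theta)$ in $D$. The component of the right-hand side in $H$ has squared
norm $\gamma=q^2|a|^2\|\Pi_H\Theta g\|^2$ for every phase. The other component
has the form $\theta_\perp+\lambda y$. The function
$\lambda\mapsto\ln(\|\theta_\perp+\lambda y\|^2+\gamma)$ is subharmonic, and
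$\ln|1-\lambda\xi|$ has mean zero on the unit circle. Averaging over the phase
gives
\begin{equation}\label{eq:subharmonic}
\E[\Psi'-\Psi\mid\F_{t-1}]\le
\E\Big[-\ln\big(1-|a|^2+q^2|a|^2\|\Pi_H\Theta g\|^2\big)\,\Big|\,\F_{t-1}\Big].
\end{equation}

In a backward step, $|a|^2\sim\operatorname{Beta}(1,\dim D-1)$. Drop the last
term inside the logarithm and use $-\ln(1-Y)\le Y/(1-Y)$. By~\eqref{eq:beta},
the right-hand side of~\eqref{eq:subharmonic} is at most $1/(\dim D-2)\le2/k$.

In a forward step, condition also on $e$. By concavity of the logarithm, the
integrand in~\eqref{eq:subharmonic} is at most
\[
|a|^2\big(-\ln q^2-\ln(1-g^*\Lambda g)\big),
\qquad\Lambda=I-\Theta^*\Pi_H\Theta .
\]
Here $0\preceq\Lambda\preceq I$ and $\tr\Lambda\le N/r+2\le2k/r$. The range of
$\Lambda$ lies in a subspace of $F^\perp$ of dimension $j=\dim E+2$. Write the
projection of $g$ onto that subspace as $\sqrt Y\hat g$, where $\hat g$ is a
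uniform unit vector independent of $Y$. Then
$g^*\Lambda g=Y\,\hat g^*\Lambda\hat g\le Y$. By~\eqref{eq:beta}
and~\eqref{eq:dimensions},
\[
\E\big[-\ln(1-g^*\Lambda g)\big]
\le\E\big[\hat g^*\Lambda\hat g\big]\ \E\frac Y{1-Y}
=\frac{\tr\Lambda}{\dim F^\perp-j-1}\le\frac4r .
\]
Adding $-\ln q^2\le2/r$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:overlap}}

For a forward step $t$, let $c_t$ be the normalized component of $x_t$ orthogonal
to $M_{t-1}$, or zero if that component vanishes. The nonzero $c_t$ are
orthonormal and orthogonal to $\operatorname{range}A$. Put
\[
R_t=\operatorname{range}A\oplus\spn(c_s:s\le t).
\]
By induction, $M_t=R_t+JE_t$.

Fix a unit vector $w\in\C^k$. Given $\F_{t-1}$, the vector
$\Pi_{M_{t-1}^\perp}Jw$ is uniform on a sphere of radius at most one in a space
of dimension at least $n/2$. By~\eqref{eq:beta},
\[
\E\big[\exp\big(n|\langle c_t,Jw\rangle|^2/4\big)\,\big|\,\F_{t-1}\big]\le2 .
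\]
The variable $\langle c_t,Jw\rangle$ is $\F_t$-measurable, so iterating gives
\[
\PP\Big(\sum_t|\langle c_t,Jw\rangle|^2>20\alpha^2\Big)\le2^pe^{-5k}.
\]
The unit sphere of $\C^k$ has a $1/2$-net of at most $25^k$ points. Hence, except
with probability $(50e^{-5})^k\le e^{-k}$, the sum is at most $80\alpha^2$ for
all unit $w$. Since $\|A^*Jw\|=\alpha$, we then have $\|\Pi_{R_t}J\|\le9\alpha$
for all $t$.

On this event, take $s\in M_t$ and write $s=y+Je$ with $y\in R_t$ and $e\in E_t$.
Then
\[
\|s\|\ge\|(I-JJ^*)y\|\ge\sqrt{1-81\alpha^2}\,\|y\|\ge0.9\|y\|,
\]
and $\|\Pi_{D_t}J^*s\|=\|\Pi_{D_t}J^*y\|\le9\alpha\|y\|\le10\alpha\|s\|$. This
proves~\eqref{eq:angle}.

For the second claim, condition on $\F_{t-1}$ and omit the indices. If
$\|\Pi_Mx\|^2>1/2$, then $\chi=1$ and the claim follows from $|a|\le1$. Otherwise
$x_\perp=\Pi_{M^\perp}x$ satisfies $\|x_\perp\|^2\ge1/2$. Write
\[
v=J^*x=v_0+J^*x_\perp,
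\]
where $v_0=J^*\Pi_Mx$ is $\F_{t-1}$-measurable. We bound the numerator and the
denominator of $|a|^2=|\langle v,\hat\theta\rangle|^2/\|v\|^2$ separately.

For the numerator,
$\langle v,\hat\theta\rangle=\langle x,h\rangle
+\langle x_\perp,\Pi_{M^\perp}J\hat\theta\rangle$.
The last term has mean zero and second moment at most $2/n$. Also
$\|h\|\le10\alpha$ by~\eqref{eq:angle}. Thus
\[
\E|\langle v,\hat\theta\rangle|^2\le100\alpha^2\chi+2/n .
\]

For the denominator, let $\tilde D=D\cap v_0^\perp$, which has dimension
$j\ge k/2$. By~\eqref{eq:angle}, every $w\in\tilde D$ satisfies
$\|\Pi_{M^\perp}Jw\|^2\ge0.8\|w\|^2$. So $\tilde H=\Pi_{M^\perp}J\tilde D$ is a
uniformly random $j$-dimensional subspace of $M^\perp$, and
\[
\|v\|^2\ge\|\Pi_{\tilde D}J^*x_\perp\|^2\ge0.8\|\Pi_{\tilde H}x_\perp\|^2\ge Y/4,
\qquad Y\sim\operatorname{Beta}(j,\dim M^\perp-j).
\]
By~\eqref{eq:beta} and Chebyshev's inequality, $Y\ge j/(2n)$ except with
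probability $4/j\le8/k$. In that case $\|v\|^2\ge\alpha^2/16$. Altogether,
\[
\E|a|^2\le\frac{16}{\alpha^2}\Big(100\alpha^2\chi+\frac2n\Big)+\frac8k
=1600\chi+\frac{40}k .
\]
This is the stated bound.\qed

\subsection{Proof of Lemma~\ref{lem:price}}

The whole run, and hence $Z$, is a function of
$(A,K,W,\text{seed},\zeta_1,\dots,\zeta_Q)$. Let $\PP$ be the law of this tuple.
Let $\PP_0$ be its law when the answers $\zeta_i$ are instead drawn independently
from $\nu$. By the chain rule and~\eqref{eq:cost}, $\KL(\PP\|\PP_0)\le B$. The
Donsker--Varadhan inequality \cite[Chapter~4]{BLM} then gives
\begin{equation}\label{eq:DV}
\frac n{10}\,\E Z\le B+\ln\E_0\,e^{nZ/10}.
\end{equation}

Work under $\PP_0$ and put $\Phi=[A\ K]$. Let $\mathcal H_t$ be generated by the
seed, all the $\zeta_i$, the matrix $W$, the vectors
$J\iota_0,\dots,J\iota_{r-1}$, and the vectors $\Phi^*x_s$ and $Je_s$ for
$s\le t$. Since $Je=\Phi(\alpha e,\sqrt{1-\alpha^2}\,e)$, the information about
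$\Phi$ is revealed by the two operations described above. Therefore $\Phi$ is
uniform outside $S_t$ given $\mathcal H_t$.

Consider a forward step $t$ with $\theta_{t-1}\ne0$. The vectors $x_t$ and
$\theta_{t-1}$ are $\mathcal H_{t-1}$-measurable. Replacing $\Phi$ by $U\Phi$,
with $U\in\mathcal U_{S_{t-1}}$, replaces $M_{t-1}$ by $UM_{t-1}$ and $h_t$ by
$Uh_t$. Moreover $h_t\perp S_{t-1}$, because
$J^*S_{t-1}=E_{t-1}\perp\theta_{t-1}$. Given $\mathcal H_{t-1}$, it follows that
\begin{itemize}
\item $h_t/\|h_t\|$ is uniform on the unit sphere of $S_{t-1}^\perp$;
\item $M_{t-1}\cap S_{t-1}^\perp$ is a uniformly random subspace of
$S_{t-1}^\perp$, of dimension at most $k$.
\end{itemize}
The space $S_{t-1}^\perp$ contains $x_t$ and has dimension at least $n/2$. So
\eqref{eq:beta} and Markov's inequality give
\[
\PP_0\big(\|\Pi_{M_{t-1}}x_t\|^2>1/2\,\big|\,\mathcal H_{t-1}\big)\le2^ke^{-n/8},
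\]
and, using $k\le n/500$,
\[
\E_0\big[e^{n\chi_t/10}\,\big|\,\mathcal H_{t-1}\big]
\le2+e^{n/10}\,2^ke^{-n/8}\le3 .
\]
The score $\chi_t$ is invariant under $\mathcal U_{S_t}$, so it is constant on
the orbit that carries the conditional law of $\Phi$. It is therefore
$\mathcal H_t$-measurable. Iterating over the $p$ forward steps gives
$\E_0e^{nZ/10}\le3^p$, and~\eqref{eq:DV} proves the lemma.\qed

\subsection{Proof of the Corollaries}

We choose the constants in~\eqref{eq:regime} so that~\eqref{eq:range} holds,
$cm\le p-1$, and $5\epsilon\le e^{-15}$.

\paragraph{Corollary~\ref{cor:bits}.}
Every pair $(f_A,V)$ satisfies Assumption~\ref{ass}. With $\nu$ uniform on
$\{0,1\}$, the information cost is at most $Q\ln2$. Apply Theorem~\ref{thm:main}
with $\delta=2\epsilon$.

\paragraph{Corollary~\ref{cor:values}.}
An exact value can carry unlimited information, so we add a small random
quadratic to the objective. Write $\bar u=(u,1)\in\R^{d+1}$ and
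$f_A(u)=\bar u^TH_A\bar u$ with $H_A$ symmetric. From the definition of $f_A$ we
have $\|H_A\|_F\le d^2$. Let $\Gamma$ be an independent standard Gaussian element
of the space of symmetric matrices with the Frobenius inner product, and put
\[
\tilde f(u)=\bar u^T(H_A+\sigma\Gamma)\bar u,\qquad
\sigma=\frac{\epsilon}{170\,r^2(d+1)} .
\]
By Markov's inequality, with probability at least $0.99$ we have
$\|\Gamma\|_F\le10(d+1)$, and so $\sigma\|\Gamma\|\le\epsilon/(17r^2)$.

On this event the Hessian changes by at most $\mu_0/2$ in norm, so $\tilde f$ is
$\mu$-strongly convex and $L$-smooth. For $u=(Jw,Ww,0)$,
identity~\eqref{eq:restriction} gives $\|w\|\le2r\big(1+\sqrt{f_A(u)}\big)$.
Hence $\|\bar u\|^2\le17r^2(1+f_A(u))$ and
\[
|\tilde f(u)-f_A(u)|\le\epsilon\,(1+f_A(u))\qquad(u\in V).
\]
It follows that $|\min_V\tilde f|\le\epsilon$ and
$\tilde f(0)-\min_V\tilde f\le1+3\epsilon\le\Delta$. Thus $(\tilde f,V)$
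satisfies Assumption~\ref{ass}. A successful output has
$\tilde f(\hat u)\le3\epsilon$, and so $f_A(\hat u)\le5\epsilon$. This happens
with probability at least $0.99\cdot2/3>1/2$.

It remains to bound the information cost. A query at $u_i$ is the linear
measurement of $H_A+\sigma\Gamma$ against $\bar u_i\bar u_i^T$. Orthonormalize
these matrices in the order in which they are queried, obtaining $U_i$, and let
$\zeta_i=\tr\big(U_i(H_A+\sigma\Gamma)\big)$. The algorithm can recover the
function values from the $\zeta_i$. Take $\nu=\mathcal N(0,d^4+\sigma^2)$. If a
query is linearly dependent on earlier ones, its value is already determined,
and we let $\zeta_i$ be a fresh sample from $\nu$. These samples and $\Gamma$
form $\omega$.

For every other query, $U_i$ is determined by the variables conditioned on
in~\eqref{eq:cost}, and it is orthogonal to the earlier measurements. The
conditional law of $\zeta_i$ is therefore $\mathcal N(\tr(U_iH_A),\sigma^2)$.
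Since $|\tr(U_iH_A)|\le d^2$, its relative entropy with respect to $\nu$ is at
most
\[
\tfrac12\ln(1+d^4/\sigma^2)=O(\ln(d/\epsilon)).
\]
Theorem~\ref{thm:main}, with $B=O(Q\ln(d/\epsilon))$ and $\delta=5\epsilon$, gives
the claim.

\paragraph{Corollary~\ref{cor:tradeoff}.}
Combine Corollary~\ref{cor:values} with Proposition~\ref{prop:upper}.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}

\paragraph{Part (a).}
We use the method ASVRCD of~\cite{HKR}. Each iteration makes one projection,
refreshes a reference point $w$ with probability $\rho$, and uses the estimator
\[
g=\nabla f(w)+\frac1\rho\sum_{i\in\mathcal S}
\langle v_i,\nabla f(x)-\nabla f(w)\rangle v_i .
\]
Here $(v_i)$ is an orthonormal basis, and we let $\mathcal S$ contain each index
independently with probability $\rho$. Let $\Pi$ project onto a subspace
containing $\X$. Theorem~4.1 of~\cite{HKR} states that if
\begin{equation}\label{eq:HKR}
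\E\|\Pi(g-\nabla f(x))\|^2\le
2\mathcal L\big(f(w)-f(x)-\langle\nabla f(x),w-x\rangle\big),
\end{equation}
then the method's Lyapunov function contracts in expectation, in each iteration,
by the factor
\[
1-\frac14\min\bigg\{\rho,\ \sqrt{\frac{\mu}{2\max\{L,\mathcal L/\rho\}}}\bigg\}.
\]
The step sizes depend only on $L,\mu,\mathcal L,\rho$, so $\Pi$ need not be
known.

Take $\Pi$ of rank $m$, put $\rho=\sqrt{m/d}$, and draw the basis uniformly at
random. The last bound in~\eqref{eq:beta}, with $j=m/2$ and $N=d/2$, gives
$\PP(\|\Pi v_i\|^2>10m/d)\le e^{-2m}$. As $d\le m^3$, with probability at least
$0.9$ this happens for no $i$. The left side of~\eqref{eq:HKR} is then
\[
\Big(\frac1\rho-1\Big)\sum_i\|\Pi v_i\|^2
\langle v_i,\nabla f(x)-\nabla f(w)\rangle^2
\le10\rho\|\nabla f(x)-\nabla f(w)\|^2 .
\]
By smoothness and convexity, \eqref{eq:HKR} holds with $\mathcal L=10\rho L$.

Since $\rho\ge\kappa^{-1/2}$, the contraction factor is $1-\Omega(\kappa^{-1/2})$.
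With these parameters, the Lyapunov function of~\cite{HKR} is a squared distance
to the solution plus two objective gaps at feasible points, each weighted by a
factor of order $1/\mu$. Its initial value is $O(\Delta/\mu)$. Hence
$O(\sqrt\kappa\ln(1/\epsilon))$ iterations give expected error at most
$\epsilon\Delta/20$. Each iteration uses $O(\rho d)=O(\sqrt{md})$ directional
derivatives in expectation, and the first gradient costs $d\le\sqrt{md\kappa}$.
By Markov's inequality, we obtain error at most $\epsilon\Delta/2$ within fixed
budgets of the stated orders, with overall probability at least $2/3$.

Finally, replace each derivative by a forward difference of radius $\beta$, with
error at most $L\beta/2$. For fixed random choices, the output is a Lipschitz
function of these errors, with a constant depending only on known parameters. A
further $d+1$ values give an upper bound on $\|\nabla f(0)\|$. We can then choose
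$\beta$ so that the objective at a successful output changes by at most
$\epsilon\Delta/2$.

\paragraph{Part (b).}
Let $H$ be the span of the feasible points found so far. Draw a standard Gaussian
vector $u$ in $H^\perp$ and project $u$ and $-u$ onto $\X$. If $\X\subset H$, both
projections are zero. Otherwise, almost surely some $x\in\X$ has
$\langle u,x\rangle\ne0$. Then for one of the two signs the projection $x'$ is
nonzero, and $\langle\pm u,x'\rangle\ge\|x'\|^2>0$ shows that $x'\notin H$. So
$2m+2$ projections find $\spn\X$ almost surely.

Now run full-batch \emph{ZO-L-Katyusha} inside this subspace. By Theorem~1 and
Corollary~3 of~\cite{ZT}, it needs $O(\sqrt\kappa\ln(1/\epsilon))$ iterations,
each with one projection and $O(m)$ values.\qed

\end{document}
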